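# On semi-supervised learning when the valley is not flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholaquidis, Fraiman and Sued proved that a simple self-training algorithm attains the Bayes risk when the training sample is fixed and the number $l$ of unlabelled points grows. Their valley condition forces a continuous density to be constant, and minimal, along the boundary between the classes. We prove strong consistency of the same algorithm under a much weaker condition, which allows sloping valleys, nonsmooth densities and some wrong training labels. For smooth densities in general position we find the almost sure limit of the algorithm, and hence a necessary and sufficient condition for consistency. For flat valleys in dimension $d\ge2$ we show that a bandwidth $h_l\to0$ gives consistency if and only if $lh_l^d\to\infty$.

*Semi-supervised learning; Self-training; Watershed; Consistency.*

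## 1 Introduction

Training a classifier on its own predictions is an idea that goes back to Scudder (1965). Castelli and Cover (1995) showed that a few labels go a long way when the features follow an identifiable mixture. In nonparametric models the mixture is replaced by a cluster assumption, as in Rigollet (2007) and Azizyan, Singh and Wasserman (2013). The risk bounds in these works tend to zero as the number $n$ of labels grows.

Less is known when $n$ is fixed. Calder (2019) finds the continuum limit of Lipschitz learning on graphs. Calder and Ettehad (2022) recover the labels of well-separated clusters, with no claim about the region between them. The closest work is that of Cholaquidis, Fraiman and Sued (2018), cited below as CFS. Their Theorem 1 states that the error rate of a self-training algorithm converges almost surely to the Bayes risk, even when the classes touch. It rests on eight hypotheses, three of which are verified for bandwidths with $lh_l^{2d}/\log l\to\infty$.

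CFS describe these hypotheses as almost necessary. However, their valley condition asks for the density to be lower at every point near the boundary than at every point well inside a class. The floor of the valley must then be flat, which excludes even two spherical Gaussian classes.

We keep their algorithm and prove the following.

1. Strong consistency holds if, from almost every point, gradient ascent on the density leads to a high-density region that contains correctly labelled training points and no others (Theorem 1). The density need only be locally Lipschitz along the way. For $d\ge2$ our bandwidth condition follows from that of CFS.
2. For smooth densities in general position, the algorithm converges to an explicit rule determined by the density and the training sample. It is consistent exactly when that rule is a Bayes rule (Theorem 2). For a smooth boundary and a good training sample, the criterion is that the normal derivative of the density vanishes on the boundary (Corollary 1).
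3. For flat valleys, $d\ge2$ and $h_l\to0$, consistency holds if and only if $lh_l^d\to\infty$ (Theorem 3).

Several ideas come from elsewhere. The first phase of the algorithm is a version of the marker-based flooding used in image segmentation (Beucher and Meyer, 1993). Our limit rule is a marker-based watershed in the spirit of Meyer (1994) and Najman and Schmitt (1994). Challa et al. (2019) used graph watersheds for semi-supervised classification. The "cores" defined below are akin to the relative fuzzy connectedness of Saha and Udupa (2001), and we treat them with level-set arguments like those of Chaudhuri and Dasgupta (2010).

Basins of attraction are also the target of hill-climbing clustering; see Chazal et al. (2013), Arias-Castro, Mason and Pelletier (2016) and Arias-Castro and Qiao (2022). In those methods each point is moved uphill by a fixed rule. Here a point may inherit its label from a neighbour in any direction, and the order of labelling depends on the labels already assigned. We therefore argue differently. We use the gap that the algorithm leaves between the two labels to show that the limit set of each label is invariant under gradient ascent (Lemma 4). This is the main new step. The use of limit sets and penalized minima is borrowed from the theory of viscosity solutions (Barles and Souganidis, 1991).

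Sections 2–4 give the notation, the benchmark and the algorithm. Sections 5–7 contain the three theorems. Section 8 treats Gaussian classes and Section 9 discusses the assumptions. All proofs are in Appendices A and B.

## 2 Notation and set-up

We write $B(x,r)$ for the open Euclidean ball in $\mathbb R^d$, $B(A,r)=\bigcup_{x\in A}B(x,r)$, and $\omega_d$ for the volume of $B(0,1)$. Distances between points or sets are denoted by $d(\cdot,\cdot)$. An *$h$-chain* is a finite sequence whose consecutive points are at distance less than $h$. Throughout, $a\in\{0,1\}$ is a label and $b=1-a$ is the other one.

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$. The law $P_X$ of $X$ has a density $f$. On its support put
$$\eta(x)=\mathbb E(Y\mid X=x),\qquad I_0=\{\eta<1/2\},\qquad I_1=\{\eta>1/2\}.$$
The pairs $(X_i,Y_i)$, $i\ge1$, are iid copies of $(X,Y)$, of which only $\mathcal X_l=(X_1,\dots,X_l)$ is observed. We call these the *sample points*.

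The training sample $\mathcal D^n$ is a fixed set of $n$ distinct labelled points, called *seeds*. The set $S_a$ of seeds with label $a$ is assumed nonempty. The labels of the seeds need not be correct.

For a bandwidth $h=h_l\to0$ let
$$\hat f(x)=\frac{\#\{i\le l:X_i\in B(x,h)\}}{\omega_dlh^d},\qquad f_h(x)=\mathbb E\hat f(x).$$
Since $f$ may be discontinuous, we use the envelopes
$$f_*(x)=\lim_{r\downarrow0}\operatorname*{ess\,inf}_{B(x,r)}f,\qquad f^*(x)=\lim_{r\downarrow0}\operatorname*{ess\,sup}_{B(x,r)}f.$$
They are lower and upper semicontinuous, respectively. They satisfy $f_*\le f\le f^*$ almost everywhere, and both equal $f$ where $f$ is continuous.

## 3 Theoretical best rule

A procedure assigns labels $\tilde Y_1,\dots,\tilde Y_l$ as measurable functions of $\mathcal X_l$ and $\mathcal D^n$. Its error rate is
$$R_l=\frac1l\sum_{i=1}^l\mathbb I_{\{\tilde Y_i\ne Y_i\}}.$$
Let $L(g)=\mathbb P(g(X)\neq Y)$, let $g^*=\mathbb I_{\{\eta\ge1/2\}}$ be the Bayes rule, and put $L^*=L(g^*)$. Conditioning on $\mathcal X_l$ gives
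$$\mathbb ER_l-L^*=\mathbb E\Big(\frac1l\sum_{i=1}^l|2\eta(X_i)-1|\,\mathbb I_{\{\tilde Y_i\ne g^*(X_i)\}}\Big).\tag{1}$$
As in CFS, the procedure is *consistent* if $\mathbb ER_l\to L^*$. It is *strongly consistent* if $R_l\to L^*$ almost surely.

We say that the procedure *gives label $a$ to a set $V$* if, for every compact $F\subset V$, almost surely for all large $l$, every sample point in $F$ receives label $a$.

**Proposition 1.** *Suppose that a procedure gives label $a$ to $V_a$, for $a=0,1$. Let $g$ be a Borel rule such that $x\in V_{g(x)}$ for $P_X$-almost every $x\in I_0\cup I_1$. Then $R_l\to L(g)$ almost surely.*

## 4 Algorithm

We study the algorithm of CFS in the version for which their proofs are written, with one point labelled at each step.

**Initialization.** Only the seeds are labelled.

**Step $j$.** A *candidate* is an unlabelled sample point $x$ such that $B(x,h)$ contains a labelled point. Let $\hat\eta(x)$ be the mean label of the labelled points in $B(x,h)$. Among the candidates that maximize $\max\{\hat\eta,1-\hat\eta\}$, choose one that maximizes $\hat f$. Give it the label $\mathbb I_{\{\hat\eta(x)\ge1/2\}}$.

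**Output.** Stop when no candidate is left.

Remaining ties may be broken by any measurable rule based on the observed data. By convention, points that are never reached get label $0$.

Call a candidate *unanimous* if $\hat\eta\in\{0,1\}$. For $t\ge0$, run the algorithm until the first moment at which there is no unanimous candidate with $\hat f\ge t$. Let $Z_a(t)$ be the set of points, seeds included, that have label $a$ at that moment. Put $Z(t)=Z_0(t)\cup Z_1(t)$. These sets depend on $l$.

**Proposition 2.** *Let $h\le d(S_0,S_1)$.*

*i) The sets $Z_a(t)$ grow as $t$ decreases. Each sample point in $Z_a(t)$ has $\hat f\ge t$ and is joined to $S_a$ by an $h$-chain in $Z_a(t)$.*

*ii) $d(Z_0(0),Z_1(0))\ge h$.*

*iii) Let $p_0,\dots,p_k$ be an $h$-chain with $p_0\in Z_a(t)$. If $p_1,\dots,p_k$ are sample points with $\hat f(p_j)\ge t$ and $d(p_j,Z_b(t))\ge h$, then they all belong to $Z_a(t)$.*

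## 5 Consistency of the algorithm

The level at which $x$ becomes connected to the training sample is
$$\kappa(x)=\sup\{t>0:\ x\text{ and some seed lie in the same component of }\{f_*>t\}\},$$
with $\sup\emptyset=0$. Thus $\kappa\le f_*$. Components of open sets are path connected, so $\{\kappa>t\}$ is the union of the components of $\{f_*>t\}$ that contain a seed.

**Definition 1.** The *core* $C_a$ is the union, over $t>0$, of the components $U$ of $\{f_*>t\}$ such that

- $U$ meets $S_a$, and
- the component of $\{f^*\ge t\}$ containing $U$ is bounded and does not meet $S_b$.

To go below the cores we follow the gradient. Let $G_a$ be the open set of points having a neighbourhood that misses $S_b$ and on which $f$ is Lipschitz and $f=\kappa>0$. On $G_a$ let $\partial f$ be Clarke's generalized gradient, that is, the convex hull of the limits of gradients at nearby points. Where $f$ is $C^1$ we have $\partial f=\{\nabla f\}$.

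**Definition 2.** An *ascent curve in $G_a$* is a locally absolutely continuous map $\gamma:[0,T)\to G_a$ with $\gamma'\in\partial f(\gamma)$ almost everywhere, such that either $T=\infty$ or the range of $\gamma$ lies in no compact subset of $G_a$. The set $W_a$ consists of $C_a$ together with the points $x\in G_a$ such that every ascent curve in $G_a$ starting at $x$ meets $C_a$.

For $f$ of class $C^2$, the only ascent curve from $x$ is the *gradient line* $\gamma'=\nabla f(\gamma)$, $\gamma(0)=x$, stopped when it leaves $G_a$.

We consider two conditions on the bandwidth and two on the distribution.

- **B1.** $h_l\to0$ and $lh_l^d/\log l\to\infty$.
- **B2.** $h_l\to0$ and $lh_l^{d+2}/\log l\to\infty$.
- **V1.** (Flat valley.) $I_a\setminus C_a$ is $P_X$-null for $a=0,1$.
- **V2.** (General valley.) $I_a\setminus W_a$ is $P_X$-null for $a=0,1$.

Clearly V1 implies V2. The next result shows that V1 already covers the setting of CFS. Following them, put $A_a^\delta=\{x:B(x,\delta)\subset I_a\}$ and $B_a^r=I_a\cap B(I_b,r)$.

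**Proposition 3.** *Assume $\mathbb P(\eta(X)=1/2)=0$. For $a=0,1$, assume that $I_a$ is bounded, $P_X(\partial I_a)=0$, $S_a\subset I_a$, and $S_a$ meets the interior of $I_a$. Assume that for every small $\delta>0$ the sets $A_a^\delta$ are connected and there is $r>0$ with*
$$\inf_{A_0^\delta\cup A_1^\delta}f>\sup_{B_0^r\cup B_1^r}f.\tag{2}$$
*Then V1 holds.*

The proof of consistency concerns the limit sets of the two labels. Let $K_a(t)$ be the set of points $x$ such that every neighbourhood of $x$ meets $Z_a(t)$ for infinitely many $l$, and put $K_a=K_a(0)$. These random sets are closed, and $K_a(t)\subset K_a$.

We need four lemmas. Lemma 1 collects the probabilistic input. Lemma 2 says that where one label is absent, the other takes every point. Lemma 3 traces a label back to its seeds. Lemma 4 shows that the limit sets are invariant under ascent.

**Lemma 1.** *Under B1 there is an event $\Omega_0$ of probability one on which the following hold for all $t,\varepsilon>0$ and all compact $F$.*

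*i) If $f_*>t$ on $F$, then for large $l$ and all $x$ in a fixed neighbourhood of $F$, we have $\hat f(x)>t$ and $B(x,\varepsilon h)$ contains a sample point.*

*ii) If $f^*<t$ on $F$, then $\hat f<t$ on a fixed neighbourhood of $F$ for large $l$.*

*iii) If B2 holds and $f$ is bounded near $F$, then $\sup_F|\hat f-f_h|=o(h)$.*

**Lemma 2.** *Assume B1. On $\Omega_0$, if $\kappa(x)>t>0$ and $x\notin K_b(t)$, then $x$ has a neighbourhood whose sample points all lie in $Z_a(t)$ for large $l$. In particular $x\notin K_b$.*

**Lemma 3.** *Assume B1. On $\Omega_0$, if $x\in K_b$ and $\kappa(x)\ge t>0$, then the component of $K_b\cap\{f^*\ge t\}$ containing $x$ is unbounded or meets $S_b$.*

**Lemma 4.** *Assume B2. On $\Omega_0$, every point of $K_b\cap G_a$ is the starting point of an ascent curve in $G_a$ that stays in $K_b$.*

**Theorem 1.** *Let $d\ge1$ and let $f$ be any density.*

*a) Under B1 the algorithm gives label $a$ to $C_a$, for $a=0,1$. If V1 also holds, it is strongly consistent.*

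*b) Under B2 the algorithm gives label $a$ to $W_a$, for $a=0,1$. If V2 also holds, then*
$$\lim_{l\to\infty}\frac1l\sum_{i=1}^l\mathbb I_{\{\tilde Y_i\ne Y_i\}}=\mathbb P(g^*(X)\ne Y)\quad\text{a.s.}$$

## 6 The limit of the algorithm

For smooth densities we can say exactly when the algorithm is consistent. Consider the following assumption.

- **M1.** $d\ge2$, $f$ is continuous and tends to zero at infinity, and $O=\{f>0\}$ is connected. On $O$, $f$ is $C^3$ and its critical points are nondegenerate.

A *mode* is a local maximum of $f$ in $O$. A *pass* is a critical point in $O$ whose Hessian has exactly one positive eigenvalue. The *height* of $x$ is $f(x)$.

We begin with a smooth boundary and a good training sample.

**Corollary 1.** *Assume M1 and B2. Let $\mathbb R^d$ be the disjoint union of two open sets $D_0,D_1$ and a $C^1$ hypersurface $\Gamma=\partial D_0=\partial D_1$, with $I_a=D_a$ up to $P_X$-null sets. Put $\lambda=\sup_\Gamma f$. Suppose that every mode lies in a component of $\{f>\lambda\}$ containing a seed, and that $S_a\cap\{f>\lambda\}\subset D_a$ for $a=0,1$. Then the following are equivalent:*

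*i) the normal derivative of $f$ vanishes on $\Gamma\cap O$;*

*ii) V2 holds;*

*iii) the algorithm is strongly consistent;*

*iv) the algorithm is consistent.*

We now allow arbitrary training labels, and modes with no seed nearby. We ask only for general position.

- **M2.** The seeds are noncritical points of $O$. The seeds and passes have pairwise different heights. The two gradient lines that leave each pass converge to modes and meet no seed.

The requirements on $f$ hold when its gradient flow is Morse–Smale and its critical values are distinct. Given such an $f$, the requirements on the seeds hold for Lebesgue-almost every choice of $n$ points in $O$.

**Proposition 4.** *Assume M1 and M2. Let $M$ be a mode and $t=\kappa(M)$. Then $0<t<f(M)$. Let $P$ and $H$ be the components of $\{f>t\}$ and $\{f\ge t\}$ that contain $M$. Exactly one of the following holds.*

*(A) $H=\overline P$, and $H$ contains exactly one seed.*

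*(B) $H=\overline P\cup\overline Q$, where $Q$ is another component of $\{f>t\}$ and $\overline P\cap\overline Q$ is a single pass $p$. The set $Q$ contains a seed and $\overline P$ contains none. Exactly one gradient line leaving $p$ lies in $Q$, and it converges to a mode $M'$ with $\kappa(M')>\kappa(M)$.*

**Definition 3.** In case (A), give $M$ the label of the seed in $H$. In case (B), give $M$ the label of $M'$. The *watershed rule* $g_W$ assigns to $x$ the label of the mode to which its gradient line converges.

The recursion ends because $\kappa$ increases along it and only finitely many modes have height at least $t$. The rule $g_W$ is defined $P_X$-almost everywhere and depends only on $f$ and $\mathcal D^n$.

**Theorem 2.** *Under M1, M2 and B2, for every regression function $\eta$,*
$$\lim_{l\to\infty}R_l=\mathbb P(g_W(X)\ne Y)\quad\text{a.s.}$$
*Hence the algorithm is consistent if and only if $g_W=g^*$ $P_X$-almost everywhere on $I_0\cup I_1$, and in that case it is strongly consistent.*

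## 7 A smaller bandwidth

If $f$ is bounded and $lh_l^d=o(\log l)$, balls of radius $h_l/2$ around the sample points no longer cover the classes. The covering hypotheses of CFS then fail, and so does Lemma 1. For flat valleys the algorithm still works, because the labels spread around the holes.

**Theorem 3.** *Let $d\ge2$ and $h_l\to0$.*

*a) Suppose $lh_l^d\to\infty$. For every compact $F\subset C_a$ there is $c>0$ such that, for large $l$ and all $i\le l$,*
$$\mathbb P(X_i\in F,\ \tilde Y_i\ne a)\le e^{-c\,lh_l^d}.$$

*b) Assume V1, that $P_X(I_a)>0$ for $a=0,1$, and that $f$ is bounded near the seeds. Then the algorithm is consistent if and only if $lh_l^d\to\infty$.*

## 8 An example with Gaussian classes

Let $d\ge2$. Let the classes be equally likely, with laws $N(-\mu,\Sigma)$ and $N(\mu,\Sigma)$, and assume $q=\mu^\top\Sigma^{-1}\mu>1$. Then
$$f(x)\propto e^{-x^\top\Sigma^{-1}x/2}\cosh(\mu^\top\Sigma^{-1}x).$$
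The critical points are the points $s\mu$ with $s=\tanh(qs)$. They are a pass at the origin and two modes, all nondegenerate, so M1 holds. The Bayes boundary is $\Gamma=\{\mu^\top\Sigma^{-1}x=0\}$, and $\lambda=f(0)$. Suppose that each of the two components of $\{f>f(0)\}$ contains a seed, and that the seeds in these components carry their Bayes labels. The other seeds may have any labels.

On $\Gamma$ we have $\nabla f(x)=-f(x)\Sigma^{-1}x$, so the normal derivative is a nonzero multiple of $\mu^\top\Sigma^{-2}x$. It vanishes on all of $\Gamma$ exactly when $\Sigma^{-2}\mu$ is parallel to $\Sigma^{-1}\mu$. By Corollary 1, under B2, *the algorithm is consistent if and only if $\mu$ is an eigenvector of $\Sigma$.*

In particular it is strongly consistent for spherical classes, although (2) fails. This is the untruncated version of the second simulation model of CFS. If $\mu$ is not an eigenvector, the algorithm is inconsistent however deep the valley is.

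## 9 Some remarks regarding the assumptions

1) The assumptions of Proposition 3 are taken from hypotheses H1, H3, H5 i), H6 and H8 of CFS, with H3 used only because it makes $I_a$ bounded. We have made explicit two conditions used in their proofs: $P_X(\partial I_a)=0$, and no seed has $\eta=1/2$. If the classes are at positive distance, their H6 is void, whereas (2) asks for $f$ to be bounded below on $A_a^\delta$. That bound holds under the assumptions of their Proposition 3. With these provisos, Theorem 1 a) gives their conclusion for every bandwidth satisfying B1.

2) Suppose that $f$ is continuous and $I_0,I_1$ are open. Then (2) gives $f(x)\le f(y)$ for all $x\in\overline{I_0}\cap\overline{I_1}$ and $y\in\overline{I_0}\cup\overline{I_1}$. So $f$ is constant and minimal on the common boundary. Corollary 1 shows that only the normal derivative has to vanish.

3) In the setting of Theorem 2, each pair $(f,\mathcal D^n)$ has exactly one Bayes rule for which the algorithm is consistent. No procedure can have two. Indeed, if a procedure is consistent for two distributions with the same $f$ and $\mathcal D^n$, then (1) shows that their Bayes rules agree almost everywhere on the set where neither regression function equals $1/2$.

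## 10 Concluding remarks

With a fixed training sample, the algorithm of CFS estimates the watershed of the density marked by the seeds. It succeeds when the classes follow that watershed, whether or not the valley is flat. The bandwidth condition is sharp for flat valleys. For sloping valleys we do not know whether B2 can be weakened, and we have not obtained rates of convergence.

## Appendix A

We use three published results.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $P_l$ be the empirical measure of $\mathcal X_l$. Each of the suprema, over all balls $B$, of
$$\frac{P_X(B)-P_l(B)}{\sqrt{P_X(B)}}\qquad\text{and}\qquad\frac{P_l(B)-P_X(B)}{\sqrt{P_l(B)}}$$
exceeds $u>0$ with probability at most $4(2l+1)^{d+1}e^{-lu^2/4}$.

**Šura-Bura's theorem** (see Remmert, 1998). A compact component of a locally compact Hausdorff space has a basis of compact open neighbourhoods. We use it in the following form. If $E$ is a bounded component of a closed set $A\subset\mathbb R^d$ and $E$ misses a finite set $S$, then there is a compact $E'$ with $E\subset E'\subset A$ at positive distance from $(A\setminus E')\cup S$.

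**Weak invariance** (Clarke, Ledyaev, Stern and Wolenski, 1998, Chapter 4, Theorem 2.4). Let $\Psi$ be a bounded upper semicontinuous set-valued map on $\mathbb R^d$ with nonempty compact convex values, and let $K$ be closed. Call a unit vector $u$ a *normal* to $K$ at $x\in K$ if $B(x+Ru,R)\cap K=\emptyset$ for some $R>0$. Suppose $\min_{\xi\in\Psi(x)}\langle\xi,u\rangle\le0$ for all such $x$ and $u$. Then from each point of $K$ there is a solution of $\gamma'\in\Psi(\gamma)$ on $[0,\infty)$ that stays in $K$.

From Chapter 2 of the same book we use that $\partial f$ is locally bounded and upper semicontinuous, has nonempty compact convex values, and satisfies Lebourg's mean value theorem.

*Proof of Proposition 1.* Given $\mathcal X_l$, the errors are independent, with means $|\eta(X_i)-\tilde Y_i|$. By Hoeffding's inequality and the Borel–Cantelli lemma,
$$R_l-\frac1l\sum_{i=1}^l|\eta(X_i)-\tilde Y_i|\to0\quad\text{a.s.}$$
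Fix $\varepsilon>0$. By inner regularity there are compact sets $F_a\subset V_a\cap\{g=a\}$ such that $A=(I_0\cup I_1)\setminus(F_0\cup F_1)$ has $P_X(A)<\varepsilon$. Almost surely, for large $l$, we have $|\eta(X_i)-\tilde Y_i|=|\eta(X_i)-g(X_i)|$ whenever $X_i\notin A$. The strong law gives $\limsup|R_l-L(g)|\le\varepsilon$ almost surely. ∎

*Proof of Proposition 2.* The moment defining $Z_a(t)$ can only come later when $t$ decreases. Up to that moment, each step labels a unanimous candidate with $\hat f\ge t$, which copies the label of an earlier point at distance less than $h$. This proves i).

Take two points of $Z(0)$ with different labels, not both seeds. The later one was unanimous when it was labelled, so its distance from the earlier one is at least $h$. This proves ii).

For iii), suppose $p_{j-1}\in Z_a(t)$. If $p_j$ were not in $Z(t)$, it would be a unanimous candidate with $\hat f\ge t$ at the moment defining $Z(t)$. So $p_j\in Z(t)$, and $p_j\notin Z_b(t)$ by assumption. ∎

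*Proof of Lemma 1.* Apply the relative deviation bounds with $u_l^2=4(d+3)\log l/l$. By the Borel–Cantelli lemma, almost surely for large $l$,
$$\sup_B\big|\sqrt{P_l(B)}-\sqrt{P_X(B)}\big|\le u_l.$$
Let $\Omega_0$ be the event that this holds and that all sample points and seeds are distinct. On $\Omega_0$, for large $l$,
$$\sup_x\Big|\sqrt{\hat f(x)}-\sqrt{f_h(x)}\Big|\le u_l(\omega_dh^d)^{-1/2}.$$
The right side is $o(1)$ under B1 and $o(h)$ under B2. This gives iii).

In case i), semicontinuity gives $t'>t$ with $f\ge t'$ almost everywhere near $F$. On a smaller neighbourhood, for large $l$, we have $f_h\ge t'$ and $P_X(B(x,\varepsilon h))\ge t'\omega_d\varepsilon^dh^d>u_l^2$. This gives i). Case ii) follows in the same way from $f_h\le t'<t$. ∎

We will use Lemma 1 i) to *shadow* a segment. Choose points along the segment, including its ends, at spacing at most $h/2$. Replace each by a sample point at distance less than $\varepsilon h$, where $\varepsilon\le1/4$. The result is an $h$-chain, and it remains one if either end is kept in place.

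*Proof of Lemma 2.* Let $F$ be a path from a seed to $x$ in $\{f_*>t\}$. We first show that $d(x,Z(t))<2h$ for large $l$.

Suppose not. By continuity there is $z\in F$ with $d(z,Z(t))=2h$. Let $y\in Z(t)$ be a nearest point to $z$, with label $e$, and write $z=y+2hu$ with $\|u\|=1$. Let $y+hv$ be any point of $Z_{1-e}(t)$. Then $\|v\|\ge1$ by Proposition 2 ii). Also $\|v-2u\|\ge2$, that is, $\langle v,u\rangle\le\|v\|^2/4$. Hence
$$\|v-\tfrac34u\|^2\ge\tfrac58\|v\|^2+\tfrac9{16}\ge\tfrac{19}{16}>(1.05)^2.$$
By Lemma 1 i) there is a sample point $p$ within $0.05h$ of $y+\frac34hu$, and $\hat f(p)\ge t$. It satisfies $\|p-y\|<h$ and $d(p,Z_{1-e}(t))\ge h$. Proposition 2 iii) gives $p\in Z(t)$. But $\|p-z\|<2h$, a contradiction.

Now choose $r>0$ such that $\overline{B(x,3r)}$ lies in $\{f_*>t\}$ and misses $Z_b(t)$ for large $l$. The point of $Z(t)$ within $2h$ of $x$ then belongs to $Z_a(t)$. Shadow the segment from this point to any sample point of $B(x,r)$, keeping both ends. The chain lies in $B(x,2r)$, where $\hat f\ge t$ and the distance to $Z_b(t)$ is at least $h$. By Proposition 2 iii), all sample points of $B(x,r)$ lie in $Z_a(t)$. This ball also misses $S_b$, so $x\notin K_b$. ∎

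*Proof of Lemma 3.* The set $A=K_b\cap\{f^*\ge t\}$ is closed and contains $x$. Suppose that the component of $x$ is bounded and misses $S_b$. Take $E'$ from Šura-Bura's theorem and put $D=B(E',\rho)$. For small $\rho$, the set $\overline D$ misses $S_b$ and $\partial D$ misses $A$. By upper semicontinuity there is $t'\in(0,t)$ such that $f^*<t'$ on the compact set $K_b\cap\partial D$.

Proposition 2 i) and Lemma 1 ii) give $K_b(t')\subset\{f^*\ge t'\}\cup S_b$. Since also $K_b(t')\subset K_b$, the set $K_b(t')$ misses $\partial D$.

On the other hand, $x\in K_b(t')$ by Lemma 2. So for infinitely many $l$ there is an $h$-chain in $Z_b(t')$ from $S_b$ into $D$. It has a point within $h$ of $\partial D$. These points accumulate at a point of $K_b(t')\cap\partial D$, a contradiction. ∎

*Proof of Lemma 4.* Let $x\in K_b\cap G_a$, and let $u$ be a unit vector with $B(x+Ru,R)\cap K_b=\emptyset$. We claim that
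$$\min_{\xi\in\partial f(x)}\langle\xi,u\rangle\le0.\tag{3}$$
Suppose not. We will find points of $Z_a(0)$ and $Z_b(0)$ at distance less than $h$.

*Step 1: a direction of increase.* By upper semicontinuity of $\partial f$ and the mean value theorem, there are $r,\theta,\delta,\Lambda>0$ with the following properties. The closed ball $\overline{B(x,3r)}$ lies in $G_a$, and $f$ is $\Lambda$-Lipschitz on it. Moreover $f(y+\sigma v)\ge f(y)+\theta\sigma$ whenever $\sigma\ge0$, $\|v-u\|\le\delta$, and both points lie in this ball. Averaging over translates shows that, for $h<r$, the function $f_h$ is $\Lambda$-Lipschitz on $B(x,2r)$ and
$$f_h(y+\sigma v)\ge f_h(y)+\theta\sigma\tag{4}$$
for such $\sigma$ and $v$, when both points lie in $B(x,2r)$.

Fix $0<s<\min\{R,r/2\}$ and put
$$w=x+su,\qquad t_1=f(x)+\theta s/2.$$
Then $w\notin K_b$ and $\kappa(w)=f(w)>t_1$. By Lemma 2, for large $l$, all sample points in a fixed neighbourhood of $w$ lie in $Z_a(t_1)$.

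*Step 2: an extreme point with label $b$.* Let $V$ be an open neighbourhood of $x$ whose points $y$ satisfy
$$\|y-x\|<\frac s2,\qquad f(y)<f(x)+\frac{\theta s}4,\qquad\Big\|\frac{w-y}{\|w-y\|}-u\Big\|\le\delta.$$
The only point of $K_b$ in $\overline{B(w,s)}$ is $x$. By compactness there is $\alpha>0$ with $K_b\cap\overline{B(w,s+\alpha)}\subset V$.

For a sample point $y\in Z_b(0)$ define its *arrival level*
$$\tau(y)=\sup\{t\ge0:y\in Z_b(t)\}.$$
Proposition 2 i) gives $0\le\tau(y)\le\hat f(y)$. By Lemma 1 we can fix $c>0$ such that $c\hat f\le\alpha$ on $B(x,2r)$ for large $l$.

Since $x\in K_b$, there are points $x_l\in Z_b(0)$ with $x_l\to x$ along a subsequence. From now on $l$ is large and belongs to this subsequence. Let $y_l$ minimize
$$\|y-w\|-c\,\tau(y)$$
over the finite set $Z_b(0)\cap B(x,2r)$, which contains no seed. Comparison with $x_l$ gives $\|y_l-w\|\le s+\alpha+o(1)$. All limit points of $(y_l)$ therefore lie in $K_b\cap\overline{B(w,s+\alpha)}$, so $y_l\in V$ for large $l$.

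Put $t=\tau(y_l)+\theta h/4$. By Lemma 1 iii), $t\le f(y_l)+O(h)<t_1$. We claim that
$$\|z-w\|\ge\|y_l-w\|+c\theta h/4\qquad\text{for all }z\in Z_b(t).\tag{5}$$
For $z\in B(x,2r)$ this follows from the minimality of $y_l$, because $\tau(z)\ge t$. For other $z$ it follows from $\|z-w\|\ge3s$ and $\|y_l-w\|<3s/2$.

*Step 3: label $a$ comes too close.* Fix $\varepsilon>0$ with
$$\varepsilon\le1/4,\qquad3\varepsilon\le c\theta/4,\qquad\Lambda\varepsilon\le\theta/8.$$
Let $v=(w-y_l)/\|w-y_l\|$ and $y'=y_l+(1-2\varepsilon)hv$. Shadow the segment from $w$ to $y'$, and let $p$ be any point of the resulting chain. Then $\|p-w\|\le\|y_l-w\|-(1-3\varepsilon)h$, so (5) gives
$$d(p,Z_b(t))\ge(1-3\varepsilon)h+c\theta h/4\ge h.$$
By (4) and Lemma 1 iii), uniformly in $p$,
$$\hat f(p)\ge\hat f(y_l)+\theta(1-2\varepsilon)h-\Lambda\varepsilon h-o(h)\ge\tau(y_l)+\tfrac38\theta h-o(h)\ge t.$$
By Step 1, the first point of the chain lies in $Z_a(t_1)\subset Z_a(t)$. By Proposition 2 iii), the last point lies in $Z_a(t)$ too. Its distance from $y_l\in Z_b(0)$ is less than $(1-\varepsilon)h$. This contradicts Proposition 2 ii) and proves (3).

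*Step 4: the curve.* Let $x\in K_b\cap G_a$. Exhaust $G_a$ by bounded open sets $U_k$ with $x\in U_1$ and $\overline{U_k}\subset U_{k+1}$. Define $\Psi_k=\partial f$ on $U_k$. Outside $U_k$, let $\Psi_k$ be a fixed closed ball centred at $0$ that contains all values of $\partial f$ on $\overline{U_k}$. By (3), the weak invariance theorem applies to $\Psi_k$ and $K_b$.

Follow a solution for $\Psi_1$ in $K_b$ from $x$ until it reaches $\partial U_1$, then a solution for $\Psi_2$ until it reaches $\partial U_2$, and so on. Either one piece lasts forever, or the curve leaves every $U_k$. In both cases it is an ascent curve in $G_a$ contained in $K_b$. ∎

*Proof of Theorem 1.* We work on $\Omega_0$. Let $x\in C_a$, with $t$ as in Definition 1. Then $\kappa(x)>t$, and the component of $x$ in $\{f^*\ge t\}$ is bounded and misses $S_b$. Lemma 3 shows that $x\notin K_b$. Hence $C_a\cap K_b=\emptyset$.

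Under B2, suppose $x\in(W_a\setminus C_a)\cap K_b$. Lemma 4 gives an ascent curve from $x$ inside $K_b$. By Definition 2 it meets $C_a$, which is impossible. Hence $W_a\cap K_b=\emptyset$.

We have $\kappa>0$ on $W_a$. Lemma 2 and a finite covering now show that the algorithm gives label $a$ to $C_a$ under B1, and to $W_a$ under B2. Strong consistency follows from Proposition 1 with $g=g^*$. ∎

*Proof of Theorem 3.* a) The proof is a Peierls argument on a grid. Put $m=\omega_dlh^d$ and let $N(A)$ be the number of sample points in $A$. The positive constants $c,C$ do not depend on $l$ and may change from line to line. All statements are for large $l$.

By compactness we may assume that $F$ lies in a single set $U$ as in Definition 1, with level $t$. Enlarging $F$, we may assume that it is connected and contains a seed $x_0\in S_a$. Apply Šura-Bura's theorem to the component of $\{f^*\ge t\}$ containing $U$ and to the set $S_b$, obtaining $E'$. There are $\rho>0$ and $t<t_1<t_2$ such that

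- $B(F,4\rho)\subset U$, and $f\ge t_2$ almost everywhere on $B(F,4\rho)$;
- $B(E',4\rho)$ misses $S_b$, and $f\le t$ almost everywhere on $B(E',4\rho)\setminus E'$.

*Step 1: bad cubes.* Fix $\beta\in(0,1/2)$ with $t(1+\beta)^d<t_1<t_2(1-\beta)^d$. Partition $\mathbb R^d$ into a grid of cubes of diameter $\beta h$. For a cube $Q$, let $Q^\pm$ be the concentric balls of radii $(1\pm\beta)h$. Then $Q^-\subset B(x,h)\subset Q^+$ for $x\in Q$.

A cube is *inner* if it meets $B(F,3\rho)$. It is *outer* if it meets the shell $\{\rho\le d(\cdot,E')\le3\rho\}$. There are $O(h^{-d})$ such cubes. An inner cube is *bad* if $N(Q)=0$ or $N(Q^-)<t_1m$, and *good* otherwise. An outer cube is *bad* if $N(Q^+)\ge t_1m$. For any $k\ge1$ given cubes,
$$\mathbb P(\text{all }k\text{ cubes are bad})\le e^{-cmk}.\tag{6}$$
Indeed, if all are bad, some $j\ge ck$ of them have disjoint balls $Q^+$ and are bad for the same one of the three reasons. Fix the subfamily and the reason. The total count in the corresponding sets $Q$, $Q^-$ or $Q^+$ is binomial. Its mean is, respectively, at least $cjm$, at least $t_2(1-\beta)^djm$, or at most $t(1+\beta)^djm$. Chernoff's inequality bounds the probability by $e^{-cjm}$. There are at most $3\cdot2^k$ choices, and $m\to\infty$, so (6) follows. The same proof applies if one sample point is deleted.

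*Step 2: label $b$ does not cross the shell.* Link two cubes if their distance is less than $h$. This graph has bounded degree, so at most $C^k$ connected sets of $k$ cubes contain a given cube. Let $\mathcal A$ be the event that every connected set of bad cubes has fewer than $h^{-1/2}$ members. By (6),
$$\mathbb P(\mathcal A^c)\le Ch^{-d}(Ce^{-cm})^{\lceil h^{-1/2}\rceil}\le e^{-cm}.$$
On $\mathcal A$, every connected set of bad cubes has diameter at most $2\sqrt h<\rho$.

An $h$-chain in $Z_b(t_1)$ from $S_b$ to $B(E',\rho)$ would contain a stretch of diameter at least $2\rho-2h$ inside the shell. The points of that stretch are sample points with $\hat f\ge t_1$, so their cubes are bad. Thus, by Proposition 2 i),
$$Z_b(t_1)\cap B(E',\rho)=\emptyset\quad\text{on }\mathcal A.\tag{7}$$

*Step 3: label $a$ goes around the holes.* Two cubes *touch* if their closures meet. A *cluster* is a maximal set of bad inner cubes connected by touching. A *path* is a sequence of cubes in which consecutive cubes share a face. A cluster *encloses* $Q$ if every path from $Q$ to infinity meets it. In particular, a cluster encloses its own members.

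A cluster of size $k$ that encloses $Q$ meets both rays of cubes from $Q$ along the first coordinate axis. So it contains one of the first $k$ cubes of the positive ray. By (6), a given cube is enclosed by some cluster with probability at most
$$\sum_{k\ge1}kC^ke^{-cmk}\le e^{-c'm}$$
for some $c'>0$. Deleting $X_i$ can only enlarge the set of bad inner cubes, and hence the set of enclosed cubes. Conditioning on $X_i$, we get a bound of the same form for the cube containing $X_i$.

It remains to show that $\tilde Y_i=a$ when $\mathcal A$ holds, $X_i\in F$, and the cubes of $x_0$ and $X_i$ are not enclosed. We use a result of Kesten (1986); see also Timár (2013, Theorem 4). For $d\ge2$ and a finite set of cubes connected by touching, the cubes that touch it and are not enclosed by it form a path-connected set. This set is called its exterior boundary.

Take a path $\pi$ of cubes meeting $B(F,\rho)$, from the cube of $x_0$ to the cube of $X_i$. Let $Q$ be the last cube of $\pi$ that can be reached from the first by a path of good inner cubes. Suppose that $Q$ is not the final cube. Then the next cube of $\pi$ belongs to a cluster. Let $Q'$ be the cube that follows the last visit of $\pi$ to this cluster.

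Both $Q$ and $Q'$ touch the cluster. Each is joined, avoiding the cluster, to an end of $\pi$, so neither is enclosed by it. Thus both lie in its exterior boundary. On $\mathcal A$ this boundary consists of inner cubes, which are good by maximality of the cluster. So $Q'$ can be reached too, contrary to the choice of $Q$.

We therefore have a path of good inner cubes from $x_0$ to $X_i$. Choosing a sample point in each gives an $h$-chain from $x_0$ to $X_i$ inside $E'$, whose sample points have $\hat f\ge t_1$. By (7) and Proposition 2 iii), $X_i\in Z_a(t_1)$. This proves a).

b) Suppose $lh_l^d\to\infty$. For compact sets $F_a\subset I_a\cap C_a$, identity (1) and part a) give
$$\limsup_{l\to\infty}(\mathbb ER_l-L^*)\le P_X(I_0\setminus F_0)+P_X(I_1\setminus F_1).$$
By V1 the right side can be made arbitrarily small.

Conversely, suppose that $lh_l^d$ is bounded along a subsequence. Along it, $B(S_1,h)$ contains no sample point with probability at least $(1-C/l)^l\ge c$. On that event every sample point gets label $0$. By (1) and the law of large numbers in $L^1$, along the subsequence,
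$$\liminf(\mathbb ER_l-L^*)\ge c\,\mathbb E(2\eta(X)-1)_+>0.$$
If unreached points were given label $1$, the same argument would apply with $S_0$. ∎

## Appendix B

This appendix contains the geometric arguments.

*Proof of Proposition 3.* Take $\delta$ so small that $A_a^{2\delta}$ is connected and meets $S_a$. Take $r$ from (2), and $t$ strictly between the two sides of (2). Since $B(A_a^{2\delta},\delta)\subset A_a^\delta$, the set $A_a^{2\delta}$ lies in one component $U$ of $\{f_*>t\}$.

Let $E_a$ be the closure of $I_a\setminus B_a^r$. It is compact and $d(E_a,I_b)\ge r$. So $E_0$ and $E_1$ are disjoint, and $E_a$ misses $S_b$. Almost everywhere outside $E_0\cup E_1$, the density is at most the right side of (2). Hence $\{f^*\ge t\}\subset E_0\cup E_1$.

The component of $\{f^*\ge t\}$ containing $U$ meets $I_a$, so it lies in $E_a$. Thus $A_a^{2\delta}\subset C_a$. Letting $\delta\downarrow0$ shows that $C_a$ contains the interior of $I_a$, and V1 follows. ∎

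From now on we assume M1 and use the following standard facts about gradient flows. For $t>0$, the set $\{f\ge t\}$ is compact and contains finitely many critical points. Every gradient line in $O$ converges to a critical point, and the basin of each mode is open. By the stable manifold theorem, exactly two gradient lines leave each pass, and almost every point of $O$ lies in the basin of a mode.

We say that $x$ *flows freely* to a mode $M$ if its gradient line converges to $M$ and meets no seed. Since $d\ge2$, the finitely many orbits through the seeds are null sets. So almost every point of $O$ flows freely to a mode.

**Lemma 5.** *Let $z\in O$ not be a seed. If the gradient line from $z$ reaches a point $y$ with $\kappa(y)>f(z)$, then $z\in G_0\cap G_1$.*

*Proof.* Choose $t$ with $f(z)<t<\kappa(y)$. For $z'$ near $z$ we have $0<f(z')<t$, and the gradient line from $z'$ enters the open set $\{\kappa>t\}$. So $z'$ is joined to a seed by a path on which $f\ge f(z')$. Hence $\kappa(z')=f(z')$. ∎

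*Proof of Corollary 1.* Let $x\in D_a$ with $f(x)>\lambda$. Its component in $\{f>\lambda\}$ misses $\Gamma$, so it lies in $D_a$. That component contains a mode, and hence a seed, whose label must be $a$. A path in the component from $x$ to the seed lies in $\{f>t\}$ for some $t>\lambda$. The component of $x$ in $\{f\ge t\}$ is bounded and lies in $D_a$, so it misses $S_b$. Therefore $x\in C_a$ and $\kappa(x)>\lambda$.

Now let $x$ flow freely to a mode in $D_a$. The part of its gradient line above height $\lambda$ lies in $D_a$, and hence in $C_a$. The part at heights at most $\lambda$ lies in the open set $G_a$, by Lemma 5. Hence $x\in W_a$.

Let $U_a$ be the union of the basins of the modes in $D_a$. We have shown that almost every point of $U_a$ lies in $W_a$. Theorem 1 and Proposition 1 give
$$R_l\to L(\mathbb I_{U_1})\quad\text{a.s.}\tag{8}$$

If i) holds, then $\nabla f$ is tangent to $\Gamma$, so no gradient line crosses $\Gamma$. Almost every point of $D_a\cap O$ then lies in $U_a$, which gives ii). Theorem 1 shows that ii) implies iii), and bounded convergence shows that iii) implies iv).

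Suppose iv) holds. By (8), the open sets $U_a$ and $D_a\cap O$ differ by a Lebesgue-null set, so they have the same closure. The set $U_a$ is forward invariant under the gradient flow, and hence so is $\overline{U_a}\cap O=\overline{D_a}\cap O$. The intersection of these two sets, for $a=0,1$, is $\Gamma\cap O$, which is therefore forward invariant. Thus $\nabla f$ is tangent to $\Gamma$ there, which is i). ∎

*Proof of Proposition 4.* We have $t>0$ because $O$ is path connected and contains the seeds. We have $t<f(M)$ because $M$ is a strict local maximum and is not a seed. The set $P$ contains no seed, since otherwise $\kappa(M)>t$. For $0<t'<t$, the component of $M$ in $\{f\ge t'\}$ is compact and contains a seed. As $t'\uparrow t$ these components decrease to $H$, so $H$ contains a seed.

The set $\{f>t\}$ has finitely many components, since each contains a mode. Let $f(y)=t$. The implicit function theorem and the Morse lemma give three possibilities.

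- If $y$ is a mode, it is isolated in $\{f\ge t\}$.
- If $y$ is a pass, then $\{f>t\}$ has two local components at $y$. So $y$ lies in the closure of one or two components of $\{f>t\}$.
- Otherwise $\{f>t\}$ has one local component at $y$. So $y$ lies in the closure of exactly one component.

By M2 at most one pass has height $t$. Hence either $H=\overline P$, or $H=\overline P\cup\overline Q$ with $\overline P\cap\overline Q=\{p\}$ for a pass $p$. In the first case the seeds in $H$ have height $t$, so there is exactly one. In the second case no seed has height $t$, so all seeds in $H$ lie in $Q$.

In the second case we prove the following statement, which is used again below.

(∗) *Let $y_k\in\overline Q\setminus\{p\}$ converge to $p$. Along a subsequence, the gradient lines from $y_k$ reach points $z_k$ without meeting a seed, where $z_k\to z\in Q$ and $z$ lies on a gradient line leaving $p$.*

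Take a closed ball $B\subset O$ centred at $p$ that contains no seed and no other critical point. For large $k$, the point $y_k$ is noncritical and $f(y_k)\ge t$, so its gradient line cannot converge to $p$. It first reaches $\partial B$ at a point $z_k$, at a time that tends to infinity with $k$. The set $Q$ is forward invariant, hence so is $\overline Q$, and $z_k\in\overline Q$. Let $z$ be a limit point of $(z_k)$. Its whole backward orbit stays in $B$, and therefore converges to $p$. Hence $f(z)>t$ and $z\in Q$. This proves (∗).

A gradient line leaving $p$ lies in a single component of $\{f>t\}$. By (∗), one of the two lines lies in $Q$. By the same argument applied to $P$, the other lies in $P$. By M2 the first converges to a mode $M'\in Q$. Since $Q$ contains a seed, $\kappa(M')>t$. ∎

*Proof of Theorem 2.* We work on $\Omega_0$. Let $M$ be a mode with label $a$, and keep the notation of Proposition 4. Note that $\kappa\ge t$ on $H$, because $H$ is connected and contains a seed. We prove two claims, by induction on the number of steps that Definition 3 needs to label $M$.

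(I) $\overline P\cap K_b=\emptyset$.

(II) No point of $K_b$ flows freely to $M$.

To prove (I), suppose $x\in\overline P\cap K_b$. Let $E$ be the component of $x$ in $K_b\cap\{f\ge t\}$. It is a compact subset of $H$, so by Lemma 3 it meets $S_b$. In case (A) this is impossible, because the only seed in $H$ has label $a$.

In case (B), $E$ meets both $\overline P$ and $Q$. It is the disjoint union of the nonempty sets $E\cap\overline P$ and $(E\cap\overline Q)\setminus\{p\}$. The first is closed and $E$ is connected, so the second is not closed. Hence there are points $y_k\in(K_b\cap\overline Q)\setminus\{p\}$ converging to $p$.

The point $z$ given by (∗) flows freely to $M'$, by M2. The set of points that flow freely to $M'$ is open, because $M'$ is not a seed. So some $z_k$ flows freely to $M'$, and then so does $y_k\in K_b$. The mode $M'$ has label $a$, so this contradicts (II) for $M'$. This proves (I).

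To prove (II), suppose that $x\in K_b$ flows freely to $M$ along the gradient line $\gamma$. By (I), $x\notin\overline P$. Let $T>0$ be the first time at which $\gamma$ meets $\overline P$. For $0\le s<T$,
$$f(\gamma(s))<f(\gamma(T))=t\le\kappa(\gamma(T)).$$
Lemma 5 gives $\gamma([0,T))\subset G_a$. By Lemma 4 and uniqueness of gradient lines, $\gamma([0,T))\subset K_b$. Since $K_b$ is closed, $\gamma(T)\in\overline P\cap K_b$, contrary to (I). This proves (II).

Let $V_a$ be the set of points that flow freely to a mode with label $a$. By (II), $V_a$ misses $K_b$. Since $\kappa>0$ on $O$, Lemma 2 and a finite covering show that the algorithm gives label $a$ to $V_a$. Moreover $P_X(V_0\cup V_1)=1$ and $g_W=a$ on $V_a$. Proposition 1 gives $R_l\to L(g_W)$ almost surely. The criterion for consistency follows from
$$L(g_W)-L^*=\mathbb E\big(|2\eta(X)-1|\,\mathbb I_{\{g_W(X)\ne g^*(X)\}}\big).\qquad∎$$
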